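# THE COST OF FINITE TERMINATION FOR WEAKLY SHARP BILEVEL PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to absolute constants, how many evaluations of the lower-level operator are needed to solve a weakly sharp bilevel pseudomonotone variational inequality in an infinite-dimensional real Hilbert space. Let this operator be $L$-Lipschitz continuous and pseudomonotone within distance $\rho$ of the feasible set. Let its solution set be weakly sharp with modulus $\sigma$ and at distance at most $D$ from the starting point, where $LD/\sigma\ge160$. Then the worst-case number of evaluations needed to find an exact lower-level solution is of order $\max\{LD/\sigma,D/\rho\}^2$. In particular, no finite bound exists when $\rho=0$. For monotone operators, the order is $LD/\sigma$. The upper bounds are attained by a subgradient extragradient method whose two step sizes have a variable ratio. A Lipschitz continuous and strongly monotone upper level is then solved at a linear rate without further lower-level evaluations. The lower bounds hold for randomized methods that know the feasible set, even if only accuracy $D/4$ is required.

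**Keywords.** Bilevel variational inequality; Finite termination; Lower bound; Pseudomonotone operator; Subgradient extragradient method; Weak sharpness.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $M,F:\mathcal H\to\mathcal H$. We denote by $S$ the solution set of the variational inequality

$$\text{find } p\in C \text{ with } \langle Mp,x-p\rangle\ge0 \text{ for all } x\in C. \tag{VIP}$$

The associated bilevel problem is

$$\text{find } x^*\in S \text{ with } \langle Fx^*,p-x^*\rangle\ge0 \text{ for all } p\in S. \tag{BVIP}$$

The paper [1] gives four strongly convergent algorithms for (BVIP) with $M$ pseudomonotone and $F$ strongly monotone. They modify the subgradient extragradient method of Censor, Gibali, and Reich [2] by using different step sizes, in a fixed ratio, in the two projections. We ask how far this convergence can be improved when $S$ is *weakly sharp* with modulus $\sigma>0$, that is,

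$$\langle Mp,x-p\rangle\ge\sigma\operatorname{dist}(x,S),\qquad\forall x\in C,\ p\in S. \tag{1.1}$$

For pseudomonotone $M$, this holds, for instance, if a solution is a vertex of a box in $\mathbb R^m$ at which no component of $M$ vanishes. A discretized bang-bang control with a nonvanishing switching function is of this kind.

Weak sharpness is known to turn convergence into finite termination; see Marcotte and Zhu [3], Xiu and Zhang [4], and Matsushita and Xu [5]. Explicit iteration counts were obtained by Al-Homidan, Ansari, and Nguyen [6] and by Iusem, Jofré, and Thompson [7], but for monotone operators. The rates for (BVIP) under weak sharpness in [8, 9] also concern monotone operators. On the other hand, the bilevel lower bounds in [10] treat zero-respecting methods for convex problems and do not address termination under (1.1). We are not aware of an earlier bound on the termination time, from above or below, for operators that are only pseudomonotone. The difficulty is that such an operator may be arbitrarily small, and may change direction arbitrarily fast, away from $S$.

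We settle this question. Let $M$ be $L$-Lipschitz continuous, let the starting point be within distance $D$ of $S$, and put $\kappa=LD/\sigma$. For $\dim\mathcal H=\infty$ and $\kappa\ge160$, the worst-case number of evaluations of $M$ needed to find a point of $S$ has the following order (Theorem 3.4).

| Assumption on $M$ | Order |
|---|---|
| monotone | $\kappa$ |
| pseudomonotone on $\mathcal H$ | $\kappa^2$ |
| pseudomonotone within distance $\rho>0$ of $C$ | $\max\{\kappa,D/\rho\}^2$ |
| pseudomonotone on $C$ | no finite bound |

The descent estimate in [1] uses pseudomonotonicity only between points of $C$, so it does not distinguish the last three rows. The algorithms of [1] do reach $S$ after finitely many steps, but this number cannot be bounded in terms of $L,\sigma,D$, even on the real line (Sect. 4.1). The optimal order is obtained by letting the ratio of the two step sizes depend on $My_n$ whenever the residual is small.

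Several of our tools are borrowed. Normalized steps are classical in quasiconvex minimization [11]. The pseudomonotone lower bound starts from the max-affine functions of Nemirovsky and Yudin [12] and the string-guessing argument of Braun, Guzmán, and Pokutta [13]. The monotone lower bound uses a shift operator, as in [14], with a threshold that defeats randomization, as in [15]. The monotone upper bound follows by standard arguments. The new ingredients are Lemma 3.2, which carries sharpness to points far from $S$, and the construction of sharp instances on a feasible set that the method knows completely.

Sect. 2 collects definitions and auxiliary facts. Sect. 3 contains the algorithm and the lower bounds. Sect. 4 treats the algorithms of [1] and the upper level, and Sect. 5 concludes.

## 2. PRELIMINARIES

We write $t_+=\max\{t,0\}$, $d_S(x)=\operatorname{dist}(x,S)$, and
$$C_\rho=\{x\in\mathcal H:\operatorname{dist}(x,C)\le\rho\},\qquad\rho\in[0,\infty].$$
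For a nonempty closed convex set $E$, the projection $P_Ex$ is the unique point of $E$ satisfying

$$\langle x-P_Ex,y-P_Ex\rangle\le0,\qquad\forall y\in E. \tag{2.1}$$

Consequently, if $z=P_E(x-g)$, then

$$\|z-y\|^2\le\|x-y\|^2-\|x-z\|^2-2\langle g,z-y\rangle,\qquad\forall y\in E. \tag{2.2}$$

The operator $M$ is *pseudomonotone on $E$* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$ for all $x,y\in E$. The product of a monotone operator and a positive function is pseudomonotone.

A *deterministic method with $T$ evaluations* is given $C$, $F$, the starting point, and the constants of the problem. It evaluates $M$ at no more than $T$ adaptively chosen points of $\mathcal H$ and then returns a point. All other computations, including projections, are exact and free. A *randomized method* is a probability distribution over deterministic methods. As usual, the rules are assumed to be measurable. By averaging, a bound on the success probability of all deterministic methods on a random instance also holds for each randomized method on some fixed instance.

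The first lemma is essentially known; compare [3, 16]. We include its proof.

**Lemma 2.1.** *Let $M$ be continuous and pseudomonotone on $C$, let (1.1) hold, and let $p\in S$. Then:*

(i) *$S=\{x\in C:\langle Mp,x-p\rangle=0\}$, so $S$ is closed and convex.*

(ii) *For $w\in\mathcal H$ and $t>0$, one has $P_C(w-tMp)=P_Sw$ whenever $d_S(w)\le t\sigma$, and also whenever $P_C(w-tMp)\in S$.*

*Proof.* (i) If $x\in S$, then $\langle Mx,p-x\rangle\ge0$. Hence $\langle Mp,p-x\rangle\ge0$, and equality holds since $p\in S$. The converse follows from (1.1), because $S$ is closed by continuity.

(ii) Put $\bar w=P_Sw$. For $x\in C$, part (i), (2.1), and (1.1) give
$$\langle w-tMp-\bar w,x-\bar w\rangle\le\langle w-\bar w,x-P_Sx\rangle-t\langle Mp,x-p\rangle\le(d_S(w)-t\sigma)d_S(x).$$
This proves the first claim. For the second, note that $P_C(w-tMp)$ minimizes $\frac12\|x-w\|^2+t\langle Mp,x\rangle$ over $C$, and that the linear term is constant on $S$. ∎

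**Lemma 2.2** (Gilbert–Varshamov bound). *There is a set $\Sigma\subset\{-1,1\}^m$ with $|\Sigma|\ge e^{m/8}$ whose distinct elements differ in at least $m/4$ coordinates.*

*Proof.* Take a maximal set with this separation. The open Hamming balls of radius $m/4$ around its elements cover $\{-1,1\}^m$. By Hoeffding's inequality, each has at most $2^me^{-m/8}$ points. ∎

**Lemma 2.3** ([17]). *A closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

## 3. MAIN RESULTS

Fix $L,\sigma,D>0$ and $\rho\in[0,\infty]$. We work under the following conditions.

**(A1)** The set $C\subset\mathcal H$ is closed and convex, and $S\ne\emptyset$.

**(A2)** The operator $M$ is $L$-Lipschitz continuous on $\mathcal H$ and pseudomonotone on $C_\rho$.

**(A3)** The weak sharpness inequality (1.1) holds.

**(A4)** The starting point $x_1\in C$ satisfies $d_S(x_1)\le D$.

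### 3.1. A subgradient extragradient method with a variable step size ratio

The scheme below uses the lower-level step of [1] while the residual is at least $r$. Otherwise, it takes a second step of length $r$.

---

**Algorithm 3.1**

**Initialization:** Choose $\lambda_0>0$, $\mu\in(0,1)$, $\beta\in(0,2/(1+\mu))$, and $r\ge0$.

**Iterative Steps:** For $n=1,2,\dots$, proceed as follows.

*Step 1.* Let $\lambda_n$ be the first of the numbers $\lambda_{n-1},\lambda_{n-1}/2,\lambda_{n-1}/4,\dots$ for which $y_n=P_C(x_n-\lambda_nMx_n)$ satisfies
$$\lambda_n\|Mx_n-My_n\|\le\mu\|x_n-y_n\|. \tag{3.1}$$

*Step 2.* If $y_n=P_C(y_n-My_n)$, then stop and return $y_n$.

*Step 3.* Put $T_n=\{x:\langle x_n-\lambda_nMx_n-y_n,x-y_n\rangle\le0\}$ and
$$x_{n+1}=P_{T_n}(x_n-\beta_n\lambda_nMy_n),\qquad
\beta_n=\begin{cases}\beta,&\|x_n-y_n\|\ge r,\\[2pt] \dfrac{r}{\lambda_n\|My_n\|},&\|x_n-y_n\|<r.\end{cases}$$

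---

**Remark 3.1.** By (2.1), we have $C\subset T_n$, and the test in Step 2 holds exactly when $y_n\in S$. Hence $My_n\ne0$ in Step 3. Since (3.1) holds whenever $\lambda_n\le\mu/L$,
$$\lambda_n\ge\lambda_*:=\min\{\lambda_0,\mu/(2L)\}.$$
Thus $n$ iterations use at most $2n+\log_2(\lambda_0/\lambda_*)$ evaluations of $M$. We also set
$$\beta^*:=1-(|\beta-1|+\beta\mu)^2.$$
The range of $\beta$ gives $0<\beta^*\le\min\{1,2\beta\}$.

The first estimate below is a version of [1, Lemma 3.2] that keeps one more term.

**Lemma 3.1.** *Assume (A1) and (A2), and let $p\in S$. If $\beta_n=\beta$, then*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\beta^*\|x_n-y_n\|^2-2\beta\lambda_n\langle My_n,y_n-p\rangle. \tag{3.2}$$
*In every iteration,*
$$0\le\lambda_n\langle My_n,y_n-p\rangle\le2\|x_n-y_n\|\,\|y_n-p\|. \tag{3.3}$$

*Proof.* Put $a=x_n-y_n$, $b=x_{n+1}-y_n$, and $g=\lambda_n(Mx_n-My_n)$, so that $\|g\|\le\mu\|a\|$. Since $x_{n+1}\in T_n$, we have $\lambda_n\langle My_n,b\rangle\ge\langle a-g,b\rangle$. Hence
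$$\begin{aligned}\|a-b\|^2+2\beta\lambda_n\langle My_n,b\rangle&\ge\|a\|^2+\|b\|^2+2\langle(\beta-1)a-\beta g,b\rangle\\&\ge\|a\|^2-\|(\beta-1)a-\beta g\|^2\ge\beta^*\|a\|^2.\end{aligned}$$
Together with (2.2), this proves (3.2). The first inequality in (3.3) follows from pseudomonotonicity. The second follows from $p\in T_n$, which gives $\lambda_n\langle My_n,y_n-p\rangle\le\langle a-g,y_n-p\rangle$. ∎

The next lemma is the only place where the upper bound uses pseudomonotonicity outside $C$. It says that either the hyperplane through $y$ normal to $My$ stays well away from $P_Sy$, or sharpness persists at $y$.

**Lemma 3.2.** *Assume (A1)–(A3). Let $y\in C\setminus S$, and put*
$$p=P_Sy,\qquad v=\frac{My}{\|My\|},\qquad t=\langle v,y-p\rangle.$$
*If $t\le\rho$, then*
$$\langle My,y-p\rangle\ge(\sigma-2Lt)\,d_S(y).$$

*Proof.* Put $h=d_S(y)$ and $q=p+tv$. Pseudomonotonicity gives $t\ge0$, so $q\in C_\rho$. Moreover,
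$$\langle My,q-y\rangle=0,\qquad\|y-q\|^2=h^2-t^2\le h^2.$$
Applying pseudomonotonicity to $y$ and $q$ yields $\langle Mq,y-q\rangle\le0$. Since $\|Mq-Mp\|\le Lt$ and $\|Mp\|\le\|My\|+Lh$, we obtain
$$0\ge\langle Mp,y-p\rangle-t\langle Mp,v\rangle-Lth\ge\sigma h-t\|My\|-2Lth.$$
It remains to note that $t\|My\|=\langle My,y-p\rangle$. ∎

**Theorem 3.1.** *Assume (A1)–(A4).*

(i) *If $0<r\le r_*:=\min\{\rho/3,\lambda_*\sigma/6\}$, then Algorithm 3.1 returns a point of $S$ within $1+D^2/(\beta^*r^2)$ iterations.*

(ii) *If $M$ is monotone on $C$ and $r=0$, then it returns a point of $S$ within $1+4D/(\beta^*\lambda_*\sigma)$ iterations.*

*Proof.* Write $\Delta_n=d_S(x_n)$, and consider an iteration with $y_n\notin S$.

(i) It suffices to prove that
$$\Delta_{n+1}^2\le\Delta_n^2-\beta^*r^2. \tag{3.4}$$
If $\|x_n-y_n\|\ge r$, this follows from Lemma 3.1 with $p=P_Sx_n$.

Suppose that $\|x_n-y_n\|<r$, and define $p,v,t$ as in Lemma 3.2 with $y=y_n$. By (3.3),
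$$\langle My_n,y_n-p\rangle\le\frac{2r}{\lambda_*}d_S(y_n)\le\frac\sigma3d_S(y_n).$$
We have $3r\le\min\{\rho,\sigma/(4L)\}$. If $t\le3r$, Lemma 3.2 would bound the left side from below by $\sigma d_S(y_n)/2$, a contradiction. Therefore $t>3r$, and $\langle v,x_n-p\rangle\ge2r$. Since $x_{n+1}=P_{T_n}(x_n-rv)$ and $p\in T_n$,
$$\Delta_{n+1}^2\le\|x_n-rv-p\|^2\le\|x_n-p\|^2-3r^2.$$
Let $p'=P_Sx_n$. By (2.1), $\langle y_n-p,p'-p\rangle\le0$. Hence
$$\begin{aligned}\|x_n-p\|^2-\Delta_n^2&=2\langle x_n-p,p'-p\rangle-\|p'-p\|^2\\&\le2\langle x_n-y_n,p'-p\rangle-\|p'-p\|^2\le\|x_n-y_n\|^2\le r^2.\end{aligned}$$
Thus $\Delta_{n+1}^2\le\Delta_n^2-2r^2$, which implies (3.4).

(ii) Monotonicity and (1.1) give $\langle My_n,y_n-p\rangle\ge\sigma d_S(y_n)$ for every $p\in S$. Taking $p=P_Sy_n$ in (3.3), we find $\|x_n-y_n\|\ge\lambda_*\sigma/2$. Put $\tau=\beta^*\lambda_*\sigma/4$. Then (3.2) with $p=P_Sx_n$ gives
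$$\Delta_{n+1}^2\le\Delta_n^2-2\tau\big(\|x_n-y_n\|+d_S(y_n)\big)\le\Delta_n^2-2\tau\Delta_n.$$
The first inequality shows that $\Delta_n>0$, and the second then gives $\Delta_n\ge2\tau$ and $\Delta_{n+1}\le\Delta_n-\tau$. Hence there are at most $D/\tau$ such iterations. ∎

As in [1], the Lipschitz constant need not be known. The same is true of $\sigma$ and $\rho$.

**Corollary 3.1.** *Assume (A1)–(A4) with $\rho>0$ and $D$ known. For $j=0,1,\dots$, run Algorithm 3.1 from $x_1$ with $r=2^{-j}D$ for at most $\lfloor4^j/\beta^*\rfloor+1$ iterations, passing the last step size to the next run. Then a point of $S$ is returned within $(11/\beta^*)\max\{1,D^2/r_*^2\}$ iterations in total.*

*Proof.* All step sizes remain at least $\lambda_*$. Let $J$ be the first index with $2^{-J}D\le r_*$. Then $4^J\le4\max\{1,D^2/r_*^2\}$, and the process ends no later than run $J$. The total is at most $\sum_{j\le J}2\cdot4^j/\beta^*\le8\cdot4^J/(3\beta^*)$. ∎

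### 3.2. Lower bounds for arbitrary methods

Both constructions use the following observation. Suppose that $M$ is pseudomonotone on $C$ and that $p\in C$ satisfies
$$\langle Mp,x-p\rangle\ge\sigma\|x-p\|,\qquad\forall x\in C. \tag{3.5}$$
Then $S=\{p\}$, and (A3) holds. Indeed, every $x\in S$ satisfies $\langle Mp,p-x\rangle\ge0$, which forces $x=p$.

We begin with the pseudomonotone case. Let $m\ge100$, take $\Sigma$ from Lemma 2.2, and set
$$C=\operatorname{conv}(\Sigma\cup\{0\})\subset\mathbb R^m,\qquad x_1=0,\qquad D=\sqrt m.$$
Distinct elements of $\Sigma$ are at distance at least $\sqrt m$. For $s\in\Sigma$, we claim that
$$\langle s,s-x\rangle\ge\max\Big\{\frac{\sqrt m}2\|x-s\|,\ \frac m4\|x-s\|_\infty\Big\},\qquad\forall x\in C. \tag{3.6}$$
This is clear for $x=0$ and $x=s$. For $x\in\Sigma\setminus\{s\}$, it follows from $\langle s,s-x\rangle=\|x-s\|^2/2$, $\|x-s\|\ge\sqrt m$, and $\|x-s\|_\infty=2$. Convexity extends it to $C$.

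Fix $\nu\in(0,1/8]$. For $s\in\Sigma$ and $\omega\in[0,1/16]^m$, define the affine functions
$$f_0(x)=\frac{\langle s,s-x\rangle}{4m},\qquad f_i(x)=\frac12+\omega_i-s_ix^{(i)}\quad(1\le i\le m),$$
where $x^{(i)}$ is the $i$th coordinate of $x$. With $\Lambda$ the unit simplex in $\mathbb R^{m+1}$, put
$$\varphi(x)=\max_{\pi\in\Lambda}\Big\{\sum_{i=0}^m\pi_if_i(x)-\frac\nu2\|\pi\|^2\Big\}.$$
The function $\varphi$ is convex. Its gradient is $\sum_i\pi_i\nabla f_i$, where $\pi=P_\Lambda\big((f_0(x),\dots,f_m(x))/\nu\big)$. By (2.1),
$$\nabla\varphi(x)=\nabla f_i\quad\text{if } f_i(x)\ge f_j(x)+\nu\text{ for all }j\ne i. \tag{3.7}$$

The linear part of $(f_0,\dots,f_m)$ has squared norm at most $2$, so $\nabla\varphi$ is $(2/\nu)$-Lipschitz. Also, $\langle-s,\nabla f_i\rangle\ge1/4$ for every $i$, whence $\|\nabla\varphi\|\ge1/(4\sqrt m)$. It follows that $U=\nabla\varphi/\|\nabla\varphi\|$ is $(16\sqrt m/\nu)$-Lipschitz. For $R>0$, we define
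$$M_{s,\omega}x=\eta\,U(x)-(R-\|x-s\|)_+\frac{s}{\sqrt m},\qquad\eta=\frac{\nu}{16\sqrt m}. \tag{3.8}$$

**Lemma 3.3.** *For the operator (3.8), Conditions (A1)–(A4) hold with $S=\{s\}$, $L=2$, and $D=\sqrt m$ in each of the following cases:*

(a) *$R=1/4$, $\sigma=1/8$, and $\rho=\infty$;*

(b) *$R=\sqrt m/32$, $\sigma=\sqrt m/64$, and $\rho=1/8$.*

*Proof.* Each term in (3.8) is $1$-Lipschitz.

Let $x\in C_\rho$ satisfy $\|x-s\|\le R$. We claim that $\|x-s\|_\infty\le1/4$. This is immediate in case (a). In case (b), we have $\|P_Cx-s\|\le R$, and (3.6) gives
$$\|x-s\|_\infty\le\rho+\|P_Cx-s\|_\infty\le\frac18+\frac{4R}{\sqrt m}=\frac14.$$
At such a point, $f_0(x)\ge-1/16$ and $f_i(x)\le-3/16$ for $i\ge1$. By (3.7), $U(x)=-s/\sqrt m$.

Thus, throughout $C_\rho$, the operator $M_{s,\omega}$ is the product of the monotone operator $\nabla\varphi$ and a positive function. Hence it is pseudomonotone there. Finally, $M_{s,\omega}s=-(\eta+R)s/\sqrt m$, so (3.6) gives (3.5) with $p=s$ and $\sigma=R/2$. ∎

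**Theorem 3.2.** *Let $m\ge100$ and $T=\lfloor m/100\rfloor$. There is a choice of $\nu$ with the following property in both cases of Lemma 3.3. For every randomized method with $T$ evaluations, there are $s$ and $\omega$ such that, on $M_{s,\omega}$, the output is at distance less than $D/2$ from $s$ with probability at most $1/4$.*

*Proof.* Take
$$\nu=\big(512\,m^2(T+1)(2m)^T\big)^{-1},$$
and choose $s$ and $\omega$ independently and uniformly. It suffices to consider a deterministic method that makes exactly $T$ evaluations and is defined for all sequences of answers. We regard its output as query number $T+1$.

First, we exclude near ties. Let $X$ be the set of all queries that the method can make when every answer belongs to $\{\pm\eta e_1,\dots,\pm\eta e_m\}$. This set does not depend on $(s,\omega)$, and $|X|\le(T+1)(2m)^T$. Call $\omega$ *regular* if
$$\big|(\omega_i-\varepsilon x^{(i)})-(\omega_j-\varepsilon'x^{(j)})\big|\ge\nu$$
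for all $x\in X$, $i<j$, and $\varepsilon,\varepsilon'\in\{-1,1\}$. Each inequality fails with probability at most $32\nu$. Thus $\omega$ is irregular with probability at most $64m^2\nu|X|\le1/8$. From now on, fix a regular $\omega$.

Next, we identify the answers. We say that $x$ *exposes* $s$ if $\|x-s\|<\sqrt m/2$ or if $s_ix^{(i)}>0$ for all $i$. A point exposes at most two elements of $\Sigma$.

Suppose that $x\in X$ does not expose $s$. Then the second term of (3.8) vanishes at $x$, and $h:=\max_i(1-s_ix^{(i)})\ge1$. Since $f_0(x)\le h/4$ and $\max_{i\ge1}f_i(x)\ge h-1/2$, the latter maximum exceeds $f_0(x)$ by at least $1/4$. Regularity and (3.7) now give
$$M_{s,\omega}x=-\eta s_ie_i,\qquad\text{where $i$ maximizes }\omega_i-s_ix^{(i)}. \tag{3.9}$$
Define the *ideal run* for $s$ by answering every query with the right side of (3.9). Its queries lie in $X$. The true run has the same queries up to and including the first one that exposes $s$.

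We now count the ideal runs. Given a query $x$, list the $2m$ pairs $(i,\varepsilon)$ in decreasing order of $\omega_i-\varepsilon x^{(i)}$, breaking ties by a fixed rule. The answer is found by scanning this list until the first pair with $s_i=\varepsilon$. Whenever a scan meets a pair $(i,\varepsilon)$ whose index $i$ has not occurred before, in this scan or an earlier one, record $1$ if $s_i=\varepsilon$ and $0$ otherwise.

The record has at most $m$ entries. It contains at most $T$ ones, because a one ends the current scan. After padding with zeros to length $m$, it still determines the whole run: the scans can be replayed, reading the next entry whenever a new index occurs. Hence the number of ideal runs is at most
$$\sum_{j=0}^T\binom mj\le\Big(\frac{em}T\Big)^T\le(100e)^{m/100}\le e^{m/16}.$$

Finally, an output at distance less than $D/2$ from $s$ exposes $s$. In that event, some query of the ideal run exposes $s$. All ideal runs together expose at most $2(T+1)e^{m/16}$ elements of $\Sigma$. Since $|\Sigma|\ge e^{m/8}$ and $m\ge100$, the success probability is at most
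$$\frac18+2\Big(\frac m{100}+1\Big)e^{-m/16}\le\frac14.\qquad∎$$

We turn to monotone operators. Here the vertices of $C$ are built from a Reed–Solomon code.

**Theorem 3.3.** *For every integer $k\ge1$, there are a polytope $C$ in a Euclidean space and a finite family of operators, monotone on the whole space, which satisfy (A1)–(A4) with singleton solution sets, $x_1=0$, and common constants such that $LD/\sigma\le46k$. For every randomized method with $k$ evaluations, there is a member of the family on which the output is at distance less than $D/4$ from $S$ with probability at most $1/4$.*

*Proof.* Put $N=2k$, $D=4N^{3/2}$, and $a_i=4N-2i\in[2N,4N]$ for $1\le i\le N$. Choose a prime $Q\ge4(kD^2+1)$. We work in the Euclidean space with orthonormal basis $e_{i,j}$, where $1\le i\le N$ and $j\in\mathbb F_Q$. Let $B$ be the closed ball of radius $D$ about $0$.

For a polynomial $\pi$ of degree at most $k$ over $\mathbb F_Q$, write $b_i=e_{i,\pi(i)}$ and define
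$$p_\pi=\sum_{i=1}^Na_ib_i,\qquad M_\pi x=x-(a_1+1)b_1-\sum_{i=1}^{N-1}\big(\langle P_Bx,b_i\rangle-1\big)_+b_{i+1}.$$
Let $C$ be the convex hull of $0$ and all the points $p_\pi$. The mapping $I-M_\pi$ is nonexpansive, so $M_\pi$ is monotone and $2$-Lipschitz. Since $p_\pi\in B$ and $a_{i+1}=a_i-2$, we have $M_\pi p_\pi=-\sum_ib_i$.

First, we verify sharpness. For $\pi'\ne\pi$, the set $J=\{i\le N:\pi'(i)\ne\pi(i)\}$ has at least $k$ elements. With $A=\sum_{i\in J}a_i\ge N^2$, we obtain
$$\langle M_\pi p_\pi,p_{\pi'}-p_\pi\rangle=A,\qquad\frac{D^2}4\le\|p_{\pi'}-p_\pi\|^2=2\sum_{i\in J}a_i^2\le8NA. \tag{3.10}$$
Thus the inequality in (3.5) holds at $x=p_{\pi'}$ with $\sigma=\sqrt{N/8}$. It also holds at $x=0$, because $\|p_\pi\|^2\le4N\sum_ia_i$ and $\sum_ia_i\ge N^2$. By convexity, it holds on $C$. The resulting constants satisfy $LD/\sigma=32\sqrt2\,k\le46k$.

Now let $\pi$ be uniformly distributed, and fix a deterministic method. Any $k+1$ of the values $\pi(1),\dots,\pi(N)$ are independent and uniform. Define an ideal run by answering query $t$ with the formula for $M_\pi$, with the sum restricted to $i<t$. In this run, query $t$ depends only on $\pi(1),\dots,\pi(t-1)$.

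The ideal and true answers to that query $x$ agree unless $\langle P_Bx,b_i\rangle>1$ for some $i\ge t$. At most $D^2$ coordinates of $P_Bx$ exceed $1$. Each $\pi(i)$ with $i\ge t$ is uniform given the first $t-1$ values. Hence the two runs differ with probability at most $kD^2/Q$.

The ideal output depends only on $\pi(1),\dots,\pi(k)$. Given these values, there are $Q$ equally likely polynomials. By (3.10), the output is at distance less than $D/4$ from at most one of the corresponding solutions. The success probability is therefore at most $(kD^2+1)/Q\le1/4$. ∎

### 3.3. The optimal number of evaluations

**Theorem 3.4.** *Let $\dim\mathcal H=\infty$ and $\kappa=LD/\sigma\ge160$, and put $K=\max\{\kappa,D/\rho\}$. Let $\mathcal N$ be the least number of evaluations with which a deterministic method returns a point of $S$ for every problem satisfying (A1)–(A4). Let $\mathcal N_{\rm mon}$ be the corresponding number for monotone operators. Then*
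$$\frac{K^2}{26000}\le\mathcal N\le1600K^2,\qquad\frac\kappa{46}\le\mathcal N_{\rm mon}\le43\kappa.$$
*In particular, $\mathcal N=\infty$ when $\rho=0$. The lower bounds remain valid for randomized methods that are only required to return a point at distance less than $D/4$ from $S$ with probability at least $1/2$. They also remain valid if $M$ is required to be sequentially weakly continuous.*

*Proof.* Use Algorithm 3.1 with $\beta=1$, $\mu=1/2$, and $\lambda_0=1/(4L)$. Then $\lambda_*=\lambda_0$ and $\beta^*=3/4$. If $\rho>0$, the choice $r=D/(24K)\le r_*$ uses at most $2+1536K^2$ evaluations by Theorem 3.1(i). In the monotone case, $r=0$ uses at most $2+128\kappa/3$ evaluations. This proves the upper bounds.

For the lower bounds, identify the Euclidean space of a construction with a subspace $E\subset\mathcal H$, and replace $M$ by $M\circ P_E$. This preserves (A1)–(A4) and monotonicity, and makes the operator sequentially weakly continuous. Projecting queries and outputs onto $E$ turns a method in $\mathcal H$ into one in $E$ with no larger error.

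Next, replacing $C$ by $aC$ and $M$ by $bM(\cdot/a)$, where $a,b>0$, changes $(L,\sigma,D,\rho)$ into $(bL/a,b\sigma,aD,a\rho)$. A family can therefore be scaled into the prescribed class as soon as its values of $LD/\sigma$ and $D/\rho$ do not exceed the prescribed ones.

These two values are $(16\sqrt m,0)$ in case (a) of Lemma 3.3 and $(128,8\sqrt m)$ in case (b). If $K<\infty$, take $m=\lfloor K^2/256\rfloor\ge100$. Use case (a) if $K=\kappa$ and case (b) otherwise. By Theorem 3.2, more than $m/100\ge K^2/26000$ evaluations are needed. If $\rho=0$, case (b) applies for every $m\ge100$. Finally, Theorem 3.3 with $k=\lfloor\kappa/46\rfloor$ gives the monotone bound. ∎

For $\rho=0$ and $\kappa\ge128$, Theorem 3.2 shows that more than $m/100$ evaluations are needed in $\mathbb R^m$ when $m\ge100$. For fixed $\kappa$, the classical centroid method (see [12]) shows that this dependence on $m$ has the right order.

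**Proposition 3.1.** *Let $\mathcal H=\mathbb R^m$, and assume (A1)–(A4) with $\rho=0$ and $\kappa\ge2$. Then a deterministic method finds a point of $S$ with $O(m\log\kappa)$ evaluations.*

*Proof.* Put $p=P_Sx_1$ and
$$C'=\{x\in C:\|x-x_1\|\le D\},\qquad G_1=\Big\{x\in C':\langle Mx_1,x\rangle\le\min_{z\in C'}\langle Mx_1,z\rangle+2LD^2\Big\}.$$
On $C'$, we have $|\langle Mx_1-Mp,x-p\rangle|\le2LD^2$. Hence $p\in G_1$, and $\langle Mp,x-p\rangle\le4LD^2$ on $G_1$.

Working in the affine hull of $G_1$, let $c_j$ be the centroid of $G_j$ and set
$$G_{j+1}=\{x\in G_j:\langle Mc_j,x-c_j\rangle\le0\}.$$
Put $\delta=1/(16\kappa^2)$ and $G=p+\delta(G_1-p)$. The volume of $G$ is at least $\delta^m$ times that of $G_1$. As long as $\langle Mc_j,q-c_j\rangle<0$ for all $q\in G$, the cut is proper and $G\subset G_{j+1}$. By Lemma 2.3, there are therefore $j=O(m\log\kappa)$ and $q\in G$ with $\langle Mc_j,q-c_j\rangle\ge0$.

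Pseudomonotonicity gives $\langle Mq,c_j-q\rangle\le0$, and thus
$$\sigma d_S(c_j)\le\langle Mp,q-p\rangle+\langle Mp-Mq,c_j-q\rangle\le8\delta LD^2=\frac{\sigma^2}{2L}.$$
Let $p'=P_Sc_j$ and $w=c_j-(Mc_j-Mp')/L$. Then $\|w-p'\|\le\sigma/L$, so Lemma 2.1 yields
$$P_C(c_j-Mc_j/L)=P_C(w-Mp'/L)\in S.$$
Testing the point on the left for each $j$, as in Step 2, costs one more evaluation per cut. ∎

**Remark 3.2.** We record the scope of these results.

- The lower bounds allow arbitrary inertia, anchoring, step size rules, and evaluations outside $C$.
- The bounds are worst-case over feasible sets. Our polytopes have exponentially many vertices, and smaller bounds may hold for special sets.
- Only evaluations of $M$ are counted. Algorithm 3.1 needs two projections onto $C$ per iteration, including the stopping test, and one for each rejected step size. The method in Proposition 3.1 is not claimed to be practical.

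## 4. EXAMPLES AND APPLICATIONS

### 4.1. Theoretical examples

In this subsection, $u_n$ denotes the inertial point and $y_n$ the first projection in the algorithms of [1].

**Example 4.1** (The algorithms of [1] reach $S$). Assume Conditions (C1)–(C5) of [1] and (1.1), and consider any of the four algorithms. If it stops, then $y_n\in S$. Otherwise, Theorems 3.1–3.4 of [1] state that $x_n$ converges strongly to the solution $x^*$ of (BVIP), and hence so does $u_n$.

Write $y_n=P_C(u_n-t_nMu_n)$. The step sizes $t_n$ lie in a compact subinterval of $(0,\infty)$. For the self-adaptive rule, this follows from [1, Lemma 3.1]. For the Armijo rule, it holds because every trial value at most $\mu/L$ is accepted. Therefore
$$w_n:=u_n-t_n(Mu_n-Mx^*)\to x^*.$$
By Lemma 2.1, $y_n=P_C(w_n-t_nMx^*)\in S$ for all large $n$.

**Example 4.2** (Their termination time is unbounded). Let $\mathcal H=\mathbb R$, $C=[0,1]$, $Fx=x-1$, and $x_0=x_1=1$. For $b\ge4$, put
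$$M_bx=\frac1be^{-bx_+}+\Big(\frac14-x\Big)_+.$$
This function is positive, so it is pseudomonotone on $\mathbb R$. Conditions (A1)–(A4) hold with $S=\{0\}$, $L=2$, $\sigma=1/4$, $D=1$, and $\rho=\infty$, for every $b$.

Fix one of the algorithms of [1] and its parameters. Its step sizes and inertial coefficients are bounded independently of $b$. Each of its projections is nonexpansive and fixes $1$. Moreover, $F1=0$ and $0<M_b\le1/b$ on $[1/4,\infty)$. By induction on $n$, all points computed in iteration $n$ equal $1+O(1/b)$ as $b\to\infty$. Hence the first index with $y_n\in S$ tends to infinity with $b$.

**Example 4.3** (Under (3.1), a bounded ratio does not suffice). Use the same operators. In Algorithm 3.1, allow *any* step sizes $\lambda_n>0$ satisfying (3.1) and any ratios $0<\beta_n\le\bar\beta$.

Suppose that $x_n\in[1/4,1]$. Then $0\le x_n-y_n\le\lambda_nM_bx_n$, and (3.1) gives
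$$e^{b(x_n-y_n)}\le\frac{M_by_n}{M_bx_n}\le2.$$
Thus $x_n-y_n<1/b$ and $y_n>0$. It follows that $x_n-y_n=\lambda_nM_bx_n$ and $T_n=\mathbb R$. Consequently,
$$0\le x_n-x_{n+1}=\beta_n\lambda_nM_by_n\le2\bar\beta/b.$$
At least $3b/(8\bar\beta)$ iterations are therefore needed. In contrast, the bound in Theorem 3.1(i) does not depend on $b$.

### 4.2. Application to the bilevel problem

One exact lower-level solution is enough to remove $M$ from the problem.

**Theorem 4.1.** *Assume (A1)–(A4), and let $F$ be $L_F$-Lipschitz continuous and $\zeta_F$-strongly monotone. Let $p$ be a point returned by Algorithm 3.1. Choose $\gamma\in(0,2\zeta_F/L_F^2)$ and $t_0>0$, put $w_1=p$, and define*
$$w_{n+1}=P_C(w_n-\gamma Fw_n-t_nMp),$$
*where $t_n$ is the first of $t_{n-1},2t_{n-1},4t_{n-1},\dots$ for which $\langle Mp,w_{n+1}-p\rangle=0$. Then only finitely many doublings occur in total, $M$ is not evaluated again, and the solution $x^*$ of (BVIP) satisfies*
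$$\|w_{n+1}-x^*\|\le\big(1-\gamma(2\zeta_F-\gamma L_F^2)\big)^{n/2}\|p-x^*\|.$$

*Proof.* Suppose that $w_n\in S$. Then $d_S(w_n-\gamma Fw_n)\le\gamma\|Fw_n\|$. By Lemma 2.1, every trial value at least $\gamma\|Fw_n\|/\sigma$ is accepted, and every accepted value gives $w_{n+1}=P_S(w_n-\gamma Fw_n)\in S$.

Expanding the square shows that $I-\gamma F$ is a contraction with constant $\big(1-\gamma(2\zeta_F-\gamma L_F^2)\big)^{1/2}$. By (2.1), the fixed point of $P_S(I-\gamma F)$ is $x^*$. This proves the estimate. Since $\{Fw_n\}$ is bounded, so is $\{t_n\}$, and the number of doublings is finite. ∎

**Remark 4.1.** The instances of Sect. 3.2 have singleton solution sets, so their bilevel solutions do not depend on $F$. Thus the bounds of Theorem 3.4 also describe the number of evaluations of $M$ needed to approximate $x^*$ within any prescribed accuracy $\varepsilon\in(0,D/4)$. In particular, the order of this number does not depend on $\varepsilon$.

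## 5. CONCLUSIONS

We determined the optimal order of the number of lower-level evaluations for weakly sharp bilevel variational inequalities with Lipschitz continuous data and a strongly monotone upper level. In infinite dimensions and for $LD/\sigma\ge160$, it is $LD/\sigma$ for monotone operators and $\max\{LD/\sigma,D/\rho\}^2$ for operators that are pseudomonotone within distance $\rho$ of the feasible set. A subgradient extragradient method with a variable step size ratio attains these orders. The algorithms of [1] admit no such bound in the pseudomonotone case, and no method admits a dimension-free bound when pseudomonotonicity is assumed only on the feasible set.

## REFERENCES

[1] The source paper, on four modified subgradient extragradient algorithms for bilevel pseudomonotone variational inequalities in real Hilbert spaces (title and authors omitted in the copy used).

[2] Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl. 148 (2011), 318–335.

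[3] P. Marcotte, D. Zhu, Weak sharp solutions of variational inequalities, SIAM J. Optim. 9 (1998), 179–189.

[4] N. Xiu, J. Zhang, On finite convergence of proximal point algorithms for variational inequalities, J. Math. Anal. Appl. 312 (2005), 148–158.

[5] S. Matsushita, L. Xu, On finite convergence of iterative methods for variational inequalities in Hilbert spaces, J. Optim. Theory Appl. 161 (2014), 701–715.

[6] S. Al-Homidan, Q.H. Ansari, L.V. Nguyen, Finite convergence analysis and weak sharp solutions for variational inequalities, arXiv:1705.03271.

[7] A.N. Iusem, A. Jofré, P. Thompson, Incremental constraint projection methods for monotone stochastic variational inequalities, Math. Oper. Res. 44 (2019), 236–263.

[8] S. Samadi, F. Yousefian, Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities, arXiv:2307.12511.

[9] P. Dvurechensky, M. Marschner, S. Shtern, M. Staudigl, Extragradient methods with complexity guarantees for hierarchical variational inequalities, arXiv:2512.20791.

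[10] H. Zhang, L. Chen, J. Xu, J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, arXiv:2409.06530.

[11] Yu. Nesterov, Minimization methods for nonsmooth convex and quasiconvex functions, Ekonomika i Mat. Metody (1984), 519–531.

[12] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[13] G. Braun, C. Guzmán, S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, IEEE Trans. Inform. Theory 63 (2017), 4709–4724.

[14] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proceedings of the 39th International Conference on Machine Learning, 2022.

[15] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, Advances in Neural Information Processing Systems 29, 2016.

[16] M.C. Ferris, Finite termination of the proximal point algorithm, Math. Program. 50 (1991), 359–366.

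[17] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math. 10 (1960), 1257–1261.
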